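# A Short Proof that MCTS-SPIBB Converges on Finite Trees, and a Correction to Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

MCTS-SPIBB (Castellini et al., 2023) computes a safe improvement of a baseline policy by Monte Carlo Tree Search. Its main theorem states that, on a finite tree with payoffs in $[0,1]$, the estimated value converges to the SPIBB value, with bias $O(\ln m/m)$ after $m$ simulations. We analyze the same algorithm in the same setting using one martingale identity and one counting argument. They give almost sure convergence of the value, and eventual optimality of the returned policy, with no further assumption. They also give the $O(\ln m/m)$ bias when the concentration assumption of the original analysis holds at every non-bootstrapped node. The theorem as printed omits this hypothesis, and we show that its rate is then false, already at depth two.

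## 1. Introduction

Safe policy improvement seeks a policy that, with high probability, performs at least about as well as the baseline that collected the data. SPIBB (Laroche et al., 2019) keeps the baseline probabilities of rarely observed actions and optimizes the remaining ones. MCTS-SPIBB (Castellini et al., 2023) performs this optimization online with UCT (Kocsis & Szepesvári, 2006). Its safety therefore rests on its convergence to the SPIBB solution.

That convergence is Theorem 5.2 of Castellini et al. It concerns a tree of depth $D$, with $L$ bootstrapped and $K$ non-bootstrapped actions per state and stochastic leaf payoffs in $[0,1]$. For a fixed tree, it asserts a bias of order $\ln m/m$. The proof carries a bias bound and a Hoeffding-type concentration bound up the tree, building on the non-stationary bandit theory of Kocsis et al. (2006).

We carry only one property up the tree: *the average payoffs converge almost surely*. This needs no result from bandit theory, and the inductive step takes a few lines.

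We do not prove Theorem 5.2 exactly as printed, because that statement is false. For finite trees with payoffs in $[0,1]$, we contribute:

*i)* a short proof of its convergence claim, strengthened to almost sure convergence, for every exploration constant (Theorem 1);

*ii)* a short proof of its rate, with an explicit leading coefficient, when concentration is assumed at every non-bootstrapped node (Theorem 2);

*iii)* a counterexample to the rate without that assumption, together with the weaker rate that does hold in general (Theorem 3).

## 2. Related Work

Three lines of work bear on ours: analyses of UCT, sample-path analyses of bandits, and lower bounds for tree search.

**Analyses of UCT.** The inductive scheme used by Castellini et al. comes from Kocsis & Szepesvári (2006) and Kocsis et al. (2006). Shah et al. (2022) found a gap in its concentration step and noted that the polynomial regret tails of UCB (Audibert et al., 2009) make that step implausible. They analyze a different algorithm, with a polynomial bonus, again by propagating concentration. Chang (2024) argues informally that the original UCT is still asymptotically optimal. We keep the logarithmic bonus.

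**Sample-path analysis.** The work closest to our proof is that of Cowan & Katehakis (2015). They bound the regret of index policies almost surely and point out that this needs only convergent sample means, not independence. Fan & Glynn (2022) prove a strong law for the regret of UCB. We apply the same idea recursively. Almost sure induction over a search tree also appears, for Hannan-consistent selection rules, in Kovařík & Lisý (2015).

Both of our lemmas adapt standard tools. The first is a martingale form of the performance difference identity (Kakade & Langford, 2002). The second is the usual count of UCB plays (Auer et al., 2002; Lattimore & Szepesvári, 2020, Chapter 8).

**Lower bounds.** Coquelin & Munos (2007), corrected by Orseau & Munos (2024), give a deterministic chain on which UCT needs a tower of exponentials in the depth to find the best leaf. This forces huge constants, but it is compatible with an $O(\ln m/m)$ bias on each fixed tree. Our counterexample is such a chain with one random leaf, which changes the order in $m$. We know of no earlier statement of this effect.

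## 3. Background

### 3.1. The SPIBB Value on a Tree

Fix a finite tree with root $o$ and depth $D\ge1$, and identify each action with the child it leads to. Each leaf $\ell$ gives i.i.d. payoffs in $[0,1]$ with mean $V_\ell$.

The children of an internal node $s$ are split into a bootstrapped set $\mathcal B(s)$ and a non-bootstrapped, or *free*, set $\mathcal F(s)$. A child $v\in\mathcal B(s)$ must be selected with its baseline probability $\pi_0(v)$. The remaining mass $q_s$ may be distributed freely over $\mathcal F(s)$. We delete children that can never be selected, so $q_s>0$ exactly when $\mathcal F(s)\neq\emptyset$.

The optimal value under this constraint is

$$V_s=\sum_{v\in\mathcal B(s)}\pi_0(v)V_v+q_sV_s^*,\qquad V_s^*=\max_{w\in\mathcal F(s)}V_w, \tag{1}$$

where the last term is absent if $q_s=0$.

The *gap* of $v\in\mathcal F(s)$ is $\Delta_v=V_s^*-V_v$, and bootstrapped nodes have gap $0$. A node is *suboptimal* if its gap is positive. Ties between actions are allowed, and branching factors may vary.

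### 3.2. MCTS-SPIBB

A simulation walks from the root to a leaf and credits the payoff to every node on its path. Let $\bar X_{v,n}$ be the average of the first $n$ payoffs credited to $v$. Given an exploration constant $c=2C_p>0$, define the index

$$I_v(n,t)=\bar X_{v,n}+c\sqrt{\frac{\ln t}{n}},\qquad I_v(0,t)=+\infty .$$

Suppose that $s$ has been visited $t$ times and each child $v$ has been visited $n_v$ times. The next simulation through $s$ moves to $v\in\mathcal B(s)$ with probability $\pi_0(v)$. With probability $q_s$, it moves to a free child maximizing $I_v(n_v,t)$.

After $m$ simulations, the algorithm returns a distribution over the root's actions. It agrees with $\pi_0$ on $\mathcal B(o)$ and puts mass $q_o$ on a free child with the largest average. The *bias* is

$$b_m=V_o-\mathbb E\bar X_{o,m}.$$

We give each node its own independent random stream, used for its coin tosses, tie-breaking and payoffs. The search below $v$ is then a copy of the algorithm started at $v$ and paused between visits. Running this copy forever defines $\bar X_{v,n}$ for all $n$, however often the parent selects $v$. Stochastic transitions and rollouts are treated in Appendix A.3.

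## 4. Method

### 4.1. Overview

The estimation error is the sum of the gaps incurred plus a martingale (Lemma 1). The gaps are controlled by counting selections on each sample path (Lemma 2).

The only concentration result needed is the Azuma–Hoeffding inequality: a martingale with $M(0)=0$ and increments bounded by $a$ satisfies

$$\mathbb P\{|M(n)|\ge x\}\le2e^{-x^2/(2na^2)}.$$

By the Borel–Cantelli lemma, it implies $M(n)/n\to0$ almost surely.

### 4.2. The Error Identity

Among the first $n$ simulations started at $s$, let $N_v^s(n)$ be the number that pass through $v$. Define the regret

$$R_s(n)=\sum_{v\text{ strictly below }s}\Delta_vN_v^s(n).$$

We write $N_v$ for $N^o_v$.

**Lemma 1.** *For every node $s$,*

$$n(V_s-\bar X_{s,n})=R_s(n)+M_s(n), \tag{2}$$

*where $M_s$ is a martingale with $M_s(0)=0$ and increments bounded by $D+1$. In particular, $b_m=\mathbb ER_o(m)/m\ge0$.*

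*Proof.* For a simulation with path $s=s_0,\dots,s_k$ and payoff $X$,

$$V_s-X-\sum_{i=1}^k\Delta_{s_i}=\sum_{i=1}^k\big(V_{s_{i-1}}-V_{s_i}-\Delta_{s_i}\big)+(V_{s_k}-X).$$

If $s_i$ is bootstrapped, then $V_{s_i}+\Delta_{s_i}=V_{s_i}$. If it is free, then $V_{s_i}+\Delta_{s_i}=V^*_{s_{i-1}}$, *whichever free child was selected*. By (1), the $i$-th term on the right therefore has mean zero given everything before that move. The last term has mean zero given everything before the payoff is drawn. All terms lie in $[-1,1]$. Summing over simulations gives (2). ∎

### 4.3. Counting Suboptimal Selections

Let $v$ be suboptimal with parent $s$. Choose $w\in\mathcal F(s)$ with $V_w=V_s^*$, and let $0<\varepsilon<\Delta_v/2$. We count how often $v$ looks too good and how often $w$ can look too bad:

$$A_v=\#\{n\ge1:\ \bar X_{v,n}>V_v+\varepsilon\},$$

$$B_v=\#\{t\ge1:\ I_w(n,t)<V_w-\varepsilon\text{ for some }1\le n\le t\}.$$

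**Lemma 2.** *On every sample path and for every $k\ge1$,*

$$N_v^s(k)\le\frac{c^2\ln k}{(\Delta_v-2\varepsilon)^2}+1+A_v+B_v. \tag{3}$$

*Proof.* Label each selection of $v$ by the numbers $n$ and $t<k$ of earlier visits to $v$ and to $s$. Different selections have different $n$ and different $t$. Set aside the selection with $n=0$, those whose $n$ is counted by $A_v$, and those whose $t$ is counted by $B_v$. At any remaining selection,

$$V_v+\varepsilon+c\sqrt{\ln k/n}\ \ge\ I_v(n,t)\ \ge\ I_w(n_w,t)\ \ge\ V_w-\varepsilon .$$

Hence $1\le n\le c^2\ln k/(\Delta_v-2\varepsilon)^2$. ∎

The right side of (3) also bounds $N_v^r(k)$ for every ancestor $r$ of $s$, since $k$ simulations from $r$ visit $s$ at most $k$ times.

## 5. Theoretical Analysis

We prove three theorems. Only the second uses the following assumption.

**Assumption C.** There is an integer $N_p$ such that, for every free node $v$, all $n\ge N_p$, all $x>0$ and both signs,

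$$\mathbb P\{\pm(\bar X_{v,n}-\mathbb E\bar X_{v,n})\ge x\}\le e^{-nx^2/C_p^2}.$$

This is the concentration part of Assumption A.5 of Castellini et al., imposed at every free node. We rely on the summary of that assumption in their Section 5, not on their appendix, and write it in the form of Kocsis et al. (2006). At leaves it holds for $C_p\ge1/\sqrt2$, by Hoeffding's inequality. At internal nodes it is a real restriction.

The first theorem establishes convergence to the SPIBB solution.

**Theorem 1.** *On any finite tree with payoffs in $[0,1]$, and for any $c>0$, the following hold almost surely.*

*(a) At every node $s$, $\bar X_{s,n}\to V_s$ and $R_s(n)=O(\ln n)$, with a constant that may depend on the sample path.*

*(b) For all large $m$, the returned distribution puts the mass $q_o$ on an optimal free action.*

*Moreover, $b_m\to0$.*

*Proof.* (a) We use induction on the height of $s$. Let $\tau_u(\varepsilon)$ be the supremum of the $n$ with $|\bar X_{u,n}-V_u|>\varepsilon$, or $0$ if there are none. By the induction hypothesis, it is almost surely finite for every $u$ strictly below $s$.

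Take a suboptimal $v$ strictly below $s$, with $w$ as in Section 4.3 and $\varepsilon=\Delta_v/3$. Then

$$A_v\le\tau_v(\varepsilon),\qquad B_v\le e^{\tau_w(\varepsilon)/c^2}. \tag{4}$$

The first inequality is immediate. For the second, let $t>e^{\tau_w(\varepsilon)/c^2}$. If $n\le\tau_w(\varepsilon)$, the bonus in $I_w(n,t)$ exceeds $1$. If $n>\tau_w(\varepsilon)$, then $\bar X_{w,n}\ge V_w-\varepsilon$. So $t$ is not counted by $B_v$.

Lemma 2 now gives $R_s(n)=O(\ln n)$. At a leaf this is trivial, since $R_s=0$. Dividing (2) by $n$ gives $\bar X_{s,n}\to V_s$, which completes the induction. Bounded convergence gives $b_m\to0$.

(b) A node with $q_s>0$, run forever, almost surely makes infinitely many free moves. A free child selected infinitely often has index $o(\sqrt{\ln t})$. A free child selected finitely often would have index at least a positive constant times $\sqrt{\ln t}$. It would eventually beat all children of the first kind, a contradiction. So every free child is selected infinitely often. By (a), the averages of the root's free children converge to their values, and eventually only optimal children can have the largest average. ∎

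The second theorem obtains the rate by taking expectations in the same count. Let $S_1$ be the set of suboptimal nodes with no suboptimal proper ancestor, and put

$$\kappa=\sum_{v\in S_1}\frac{4C_p^2}{\Delta_v}.$$

**Theorem 2.** *On any finite tree with payoffs in $[0,1]$ on which Assumption C holds,*

$$0\le b_m\le(\kappa+o(1))\,\frac{\ln m}{m}.$$

*Proof.* Fix $v,w,\varepsilon$ as in Section 4.3. By Theorem 1 and bounded convergence, there is a deterministic $n_0\ge N_p$ such that $|\mathbb E\bar X_{u,n}-V_u|\le\varepsilon/2$ for $n\ge n_0$ and $u\in\{v,w\}$. Assumption C with $x=\varepsilon/2$ gives

$$\mathbb EA_v\le n_0+\sum_{n\ge1}e^{-n\varepsilon^2/c^2}<\infty .$$

Now let $t>e^{n_0/c^2}$. For $n<n_0$, we have $I_w(n,t)>1$. For $n\ge n_0$, the event $I_w(n,t)<V_w-\varepsilon$ forces $\bar X_{w,n}$ at least $c\sqrt{\ln t/n}$ below its mean, which has probability at most $t^{-4}$. Hence

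$$\mathbb EB_v\le e^{n_0/c^2}+\sum_{t\ge1}t\cdot t^{-4}<\infty .$$

Taking expectations in (3), and letting $m\to\infty$ and then $\varepsilon\to0$, gives

$$\limsup_{m\to\infty}\frac{\mathbb EN_v(m)}{\ln m}\le\frac{c^2}{\Delta_v^2}.$$

By Lemma 1, this already proves $b_m=O(\ln m/m)$.

It remains to see that only $S_1$ contributes to the leading term. Any other suboptimal $v$ lies below some $u\in S_1$, so (3) with $k=1+N_u(m)$ bounds $N_v(m)$. By Jensen's inequality, $\mathbb E\ln(1+N_u(m))=O(\ln\ln m)$. Thus $\mathbb EN_v(m)=o(\ln m)$. ∎

Castellini et al. express their bound through $K$, $L$ and $D$. We compare with it only through its order in $m$, and give the dependence on the tree through $\kappa$. On their regular tree, with unique optimal free actions,

$$|S_1|=(K-1)\sum_{d=0}^{D-1}(L+1)^d .$$

For $L=0$ this gives the familiar $KD\ln m$ term of UCT. When optimal free actions are unique, no coefficient smaller than $\kappa$ is valid (Appendix A.1).

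The third theorem shows that Assumption C cannot simply be dropped. Write $\ln_k$ for the $k$-fold iterated logarithm, with $\ln_0x=x$.

**Theorem 3.** *Let $c>0$.*

*(a) Take the regular tree of depth $D\ge2$ with $K\ge2$ free and $L\ge0$ bootstrapped children per node, and any baseline with $q_s\ge q>0$ at all internal nodes. There are leaf distributions on $[0,1]$ and a $\lambda>0$ such that $b_m\ge(\ln_{D-1}m)^{-\lambda}$ for all large $m$. In particular, $b_m$ is not $O(\ln m/m)$.*

*(b) On every finite tree of depth $D$ with payoffs in $[0,1]$, $b_m=O\big((\ln_{D-1}m)^{-\alpha}\big)$ for some $\alpha>0$ depending on the instance and on $c$.*

*Proof.* Part (b) is proved in Appendix A.2. For (a), fix a path $o=s_0,s_1,\dots,s_D$ of free moves and set $\eta=q^D/(4D)$. The leaf $s_D$ pays $0$ or $1$ with equal probability. Every other leaf pays the constant $(D-d)\eta$, where $s_d$ is its deepest ancestor on the path. Then $V_{s_1}\ge q^{D-1}/2\ge2D\eta$, so the other free children of the root have gap at least $D\eta$.

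Put $\lambda=c^2/\eta^2$ and $g(x)=1+\lambda\ln x$, and let $g_d$ be the $d$-fold iterate of $g$.

*Claim.* If $s_D$ has paid only zeros in the first $j<m$ simulations, then $N_{s_d}(j+1)\le g_d(m)$ for $0\le d\le D$.

The case $d=0$ is clear. Assume the bound for some $d<D$. At every decision in these $j+1$ simulations, the average of $s_{d+1}$, if it has been visited, is at most $(D-d-1)\eta$. Its free siblings have index at least $(D-d)\eta$. So $s_{d+1}$ can be selected with $n\ge1$ earlier visits only if $c\sqrt{\ln t/n}\ge\eta$, where $t\le g_d(m)$. This gives $n\le\lambda\ln g_d(m)$ and proves the claim.

Let $E$ be the event that the first $\lfloor g_D(m)\rfloor$ entries of the payoff stream of $s_D$ are zero. On $E$, the claim and induction on $j$ show that $s_D$ pays only zeros in the first $m$ simulations, and that $N_{s_1}(m)\le g(m)$.

The event $E$ is independent of the root's coin tosses, which produce at least $qm$ free moves in expectation. By Lemma 1,

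$$b_m\ge\mathbb P(E)\,D\eta\Big(q-\frac{g(m)}m\Big),\qquad \mathbb P(E)\ge2^{-g_D(m)}=\tfrac12\,g_{D-1}(m)^{-\lambda\ln2}.$$

Since $g_{D-1}(m)\sim\lambda\ln_{D-1}m$ and $\ln2<1$, part (a) follows. ∎

The example also locates the failure in the original induction. Take $D=2$ and apply the same argument to the subtree of $s_1$. It gives $\mathbb P\{\bar X_{s_1,n}\le\eta\}\ge2^{-g(n)}$, which is only polynomially small, while $\mathbb E\bar X_{s_1,n}\to V_{s_1}\ge4\eta$. Thus the children of $s_1$ satisfy a Hoeffding-type bound, but $s_1$ satisfies none, whatever the constant.

## 6. Conclusion

On finite trees with bounded payoffs, MCTS-SPIBB converges to the SPIBB solution, and two elementary lemmas suffice to prove it. The convergence on which its asymptotic safety rests is therefore sound. The regret per simulation is $O(\ln m/m)$ on almost every run. Its expectation, the bias, has the same order under Assumption C. Without that assumption, rare runs can slow the bias to an inverse power of an iterated logarithm.

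## References

- Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- Castellini, A., Bianchi, F., Zorzi, E., Simão, T. D., Farinelli, A., and Spaan, M. T. J. Scalable safe policy improvement via Monte Carlo tree search. *ICML*, PMLR 202:3732–3756, 2023.
- Chang, H. S. On the convergence rate of MCTS for the optimal value estimation in Markov decision processes. arXiv:2402.07063, 2024.
- Coquelin, P.-A. and Munos, R. Bandit algorithms for tree search. *UAI*, 2007.
- Cowan, W. and Katehakis, M. N. Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.
- Fan, L. and Glynn, P. W. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
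- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kocsis, L. and Szepesvári, C. Bandit based Monte-Carlo planning. *ECML*, 2006.
- Kocsis, L., Szepesvári, C., and Willemson, J. Improved Monte-Carlo search. Technical report, 2006.
- Kovařík, V. and Lisý, V. Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. arXiv:1509.00149, 2015.
- Laroche, R., Trichelair, P., and Tachet des Combes, R. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Orseau, L. and Munos, R. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- Shah, D., Xie, Q., and Xu, Z. Non-asymptotic analysis of Monte Carlo tree search. *Operations Research*, 2022. arXiv:1902.05213.

## A. Complementary Proofs

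Theorems 1, 2 and 3(a) do not depend on this appendix.

### A.1. The Coefficient $\kappa$ Is Exact

**Proposition A.1.** *If every node with free children has a unique optimal one, then $\liminf_m mb_m/\ln m\ge\kappa$.*

*Proof.* By the strong law for the coin tosses, a bootstrapped child $v$ almost surely receives a limiting fraction $\pi_0(v)$ of its parent's visits. The optimal free child of $s$ receives the fraction $q_s$, because its free siblings receive only logarithmically many visits by Theorem 1.

Let $v\in S_1$, with parent $s$ and optimal free sibling $w$. The path to $w$ contains no suboptimal node, so $N_w(m)/m$ has a positive limit.

Consider the last selection of $w$ in the first $m$ simulations, with earlier visit counts $t,n_w,n_v$. Since $N_w(m)-1=n_w\le t\le m$, we have $\ln t\sim\ln m$ and $I_w(n_w,t)\to V_w$. The proof of Theorem 1(b) gives $n_v\to\infty$, so $\bar X_{v,n_v}\to V_v$. From $I_v(n_v,t)\le I_w(n_w,t)$ we get

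$$c\sqrt{\ln t/n_v}\le\Delta_v+o(1).$$

Hence $\liminf_m N_v(m)/\ln m\ge c^2/\Delta_v^2$ almost surely. Fatou's lemma and Lemma 1 finish the proof. ∎

### A.2. Proof of Theorem 3(b)

Say that a random variable $Y\ge0$ has *level $h$* if, for some $\alpha>0$ and all large $x$,

$$\mathbb P\{Y>x\}\le e^{-\alpha\ln_hx}.$$

Constants have level $0$, and level $h$ implies level $h+1$. Finite sums and positive multiples of variables of level $h$ have level $h$, as does any nonnegative variable bounded by one of them. If $Y$ has level $h$, then $e^Y$ has level $h+1$.

We show by induction that $\tau_s(\varepsilon)$ has level $h$ for every node $s$ of height $h$ and every $\varepsilon>0$. By (3), (4) and the induction hypothesis,

$$R_s(n)\le a_s\ln n+Z_s\quad\text{for all }n\ge1, \tag{5}$$

where $a_s$ is a constant and $Z_s$ has level $h$. At a leaf, take $a_s=Z_s=0$.

Let $\sigma$ be the last $n$ with $|M_s(n)|>\varepsilon n/2$, or $0$ if there is none. Summing the Azuma–Hoeffding bound over $n>x$ shows that $\sigma$ has level $0$. Choose $n_1$ such that $a_s\ln n\le\varepsilon n/4$ for $n\ge n_1$. Then (2) and (5) give

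$$\tau_s(\varepsilon)\le\sigma+n_1+4Z_s/\varepsilon,$$

which completes the induction.

Finally, $R_o(m)\le Dm$ on every sample path, so (5) at the root gives

$$b_m\le\frac{a_o\ln m+\sqrt m}{m}+D\,\mathbb P\{Z_o>\sqrt m\}.$$

For large $m$ we have $\ln_D\sqrt m\ge\frac12\ln_Dm$. The probability is therefore at most $(\ln_{D-1}m)^{-\alpha}$ for some $\alpha\in(0,\frac12]$. The first term is $O(m^{-1/2})$, which is also $O\big((\ln_{D-1}m)^{-\alpha}\big)$. ∎

### A.3. From Trees to MDPs

Theorem 1 also covers the search on a finite estimated MDP with known rewards $R(s,a)$ and discount $\gamma\in(0,1)$, truncated at horizon $H$. Here statistics are stored separately for each history, and counts start at zero.

*Transitions.* A random transition is a node whose children are all bootstrapped, with the transition probabilities in place of $\pi_0$.

*Rewards.* Let each leaf pay the discounted return of its path, rescaled to $[0,1]$. At any node, this payoff is an increasing affine function of the return-to-go, and the function is the same for all actions. Using the return-to-go therefore amounts to letting $c$ depend on the depth. The proof of Theorem 1 allows this, since it only compares indices of siblings.

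*Rollouts.* Suppose that the first visit to a node $u$ expands it and ends the simulation with a rollout. Count in $N_v^s$ only the moves made before a rollout. In Lemma 1, the telescoping sum then stops at $u$ and leaves a remainder $V_u-X\in[-1,1]$. This happens at most once per node, so (2) holds up to a bounded error. Lemma 2 is unchanged, because it holds for arbitrary payoff sequences. The proof of Theorem 1 then applies as written.

*Truncation.* The Bellman operator with the SPIBB constraint is a $\gamma$-contraction in the supremum norm, and its fixed point is the SPIBB value. The horizon-$H$ action values are therefore within $\gamma^HV_{\max}$ of those of SPIBB, where $V_{\max}=\max|R|/(1-\gamma)$. If $2\gamma^HV_{\max}$ is smaller than every positive SPIBB gap at the current state, then almost surely the returned distribution is SPIBB-optimal at that state for all large $m$.
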